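# A Sharp Rank Bound for Semidefinite Relaxations of Optimal Power Flow on Arbitrary Cyclic Networks

Claude

*Autonomous unpublished manuscript*

Abstract— **Total reactive power is often added to the objective of the optimal power flow (OPF) problem to lower the rank of its semidefinite programming (SDP) relaxation. This paper quantifies that effect on networks of arbitrary topology. We prove that a Hermitian positive semidefinite matrix with a connected graph has nullity at most $\max\{1,2\Phi/\pi\}$, where $\Phi$ is the total angle between its edge entries and the negative real axis. The magnitudes of the entries play no role, and the constant is optimal for every nullity $r\ge2$. Suppose that optimal multipliers of the relaxation exist and that no lower generation limit is active. Then every SDP solution has rank one, or rank at most the sum of certain congestion and loss prices divided by $\pi\varepsilon$, plus an explicit cubic remainder. Here $\varepsilon$ is the penalty weight. For each $r\ge3$, there are lossless networks whose unique SDP solution has rank $r$ and comes arbitrarily close to this bound. If generation limits are replaced by nondecreasing costs of bounded slope and a flat voltage profile is feasible, we obtain a bound in terms of the data alone that decreases with $\varepsilon$. For lossless networks with active-power costs, inactive line and reactive limits, and line entries of the solution having real parts bounded away from zero and positive, any rank above one is at most a multiple of the total reactive loss.**

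## I. Introduction

The optimal power flow problem asks for the least expensive operating point of a power network. It is quadratic in the complex voltage vector $V$, and replacing $VV^*$ by a positive semidefinite matrix $\mathbf W$ turns it into an SDP [1], [2]. A solution of rank one yields a global optimum. The relaxation is exact for radial networks under several sets of conditions, which are surveyed in [3]. For general quadratic programs, exactness follows from sign conditions on the data [4], and from related conditions on the edges and cycles of the underlying graph [5], [6].

On networks with cycles the solution may have higher rank. The authors in [7] and [8] add the total reactive generation to the cost, and observe that this often brings the rank down to one. Recovery of power flow solutions with small enough angles through a convex objective is proved in [9]. The experiments in [10] show that penalization can also fail. Mahboubi and Lavaei [11] ask why reactive power promotes low rank. They observe that, without lower generation limits, the line entries of the optimal multiplier matrix have negative real parts. From this they obtain a solution of rank at most two on weakly-cyclic networks and, under further conditions, exactness on cycles of size 3 and 4. Their proofs expand determinants of matrices supported on one cycle.

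Two kinds of rank bounds are available for general networks. The first depends on the number of constraints [12], [13], and the second on the treewidth [14], [15]. Both assert that some solution has low rank. Neither involves the objective function, so neither can describe the effect of a penalty. Spectral theory has a parallel question, on the multiplicity of the lowest eigenvalue of a magnetic Schrödinger operator. It is related to treewidth, under a transversality hypothesis, in [16], and to the total magnetic flux for operators on surfaces in [17].

In this work, we bound the rank by the phases of the multiplier matrix. Let $\mathbf A\succeq0$ have a connected graph, and write its edge entries as $A_{lm}=-|A_{lm}|e^{\mathbf i\alpha_{lm}}$. Theorem 1 gives

$$\dim\ker\mathbf A\le\max\Big\{1,\ \frac2\pi\min_{\chi\in\mathbb R^n}\sum_{(l,m)}|\alpha_{lm}-\chi_l+\chi_m|\Big\},$$

and shows that $2/\pi$ cannot be decreased. The minimum is an unweighted, angular version of the frustration index of [18]. The case $\alpha=0$ is the Perron–Frobenius theorem. If only $k$ edges carry a phase, a perturbation of rank $k$ gives the bound $k+1$. The difficulty lies in the case of many small phases and arbitrary magnitudes. We treat it by combining the spherical triangle inequality along cycles, familiar from matrix completion [19], with the radial isotropic position of Barthe [20] and Forster [21].

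For OPF, the penalty pushes the entries of the multiplier matrix toward the negative real axis. Differences of nodal prices cancel around cycles to first order, and what remains is measured relative to the penalty weight. Under the sign condition of [11], this bounds the rank of every solution on every topology (Theorems 2 and 3). Theorem 4 gives a bound free of multipliers when generation limits are priced in the cost. Theorem 5 shows that the constant is optimal within OPF, and Theorem 6 treats general complex quadratic programs.

Section II introduces the notation and the problem. Section III describes the relaxation and its multiplier matrix. The main results are proved in Section IV, and Section V concludes the paper.

## II. Optimal Power Flow

### A. Notations and Definitions

The imaginary unit is $\mathbf i$, the angle of a complex number $x$ is $\measuredangle x$, and $(\cdot)^*$ is the conjugate transpose. The all-ones vector is $\mathbf 1$. The set of $n\times n$ Hermitian positive semidefinite matrices is $\mathbf H^n_+$, and $\mathrm{null}(\mathbf A)=\dim\ker\mathbf A$. The graph of a Hermitian matrix $\mathbf A$ has vertex set $\mathcal N=\{1,\dots,n\}$, and distinct vertices $l,m$ are adjacent if $A_{lm}\ne0$. Cycles are simple and have at least three vertices. A sum over edges counts each edge once.

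**Definition 1.** A *phase function* on a graph assigns real numbers $\alpha_{lm}=-\alpha_{ml}$ to its oriented edges. It is a phase function *of* $\mathbf A$ if $A_{lm}=-|A_{lm}|e^{\mathbf i\alpha_{lm}}$ on the graph of $\mathbf A$. The *flux* $\alpha(C)$ of an oriented cycle $C$ is the sum of $\alpha$ along $C$, without reduction modulo $2\pi$. The cycle is *frustrated* if $|\alpha(C)|\ge\pi$.

**Definition 2.** For nonnegative vertex weights $\mu_k$, write $\mu(S)=\sum_{k\in S}\mu_k$. The weights form a *cover* of $\alpha$ if

$$\mu(C)\ge|\alpha(C)|\qquad\text{and}\qquad\mu(C\setminus\{z\})\ge\pi/2$$

for every frustrated cycle $C$ and every vertex $z$ of $C$.

### B. Optimal Power Flow

The network is a connected graph with buses $\mathcal N$ and lines $\mathcal L$. Line $(l,m)$ has admittance $g_{lm}-\mathbf ib_{lm}$, where $g_{lm}\ge0$ and $b_{lm}>0$. Let $\rho_{lm}=g_{lm}/b_{lm}$. The network is *lossless* if every $g_{lm}$ is zero. The power entering the line at bus $l$ is

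$$P_{lm}+\mathbf iQ_{lm}=(g_{lm}+\mathbf ib_{lm})V_l(V_l^*-V_m^*).$$

Bus $k$ has load $P_{D_k}+\mathbf iQ_{D_k}$ and generation $P_{G_k}+\mathbf iQ_{G_k}$. For a penalty weight $\varepsilon>0$, the problem is

$$\min\ \sum_{k\in\mathcal N}f_k(P_{G_k},Q_{G_k})+\varepsilon\sum_{k\in\mathcal N}Q_{G_k}\tag{1a}$$

subject to

i) for each bus $k$, with sums taken over its neighbors:

$$P_{G_k}-P_{D_k}=\sum_mP_{km},\qquad Q_{G_k}-Q_{D_k}=\sum_mQ_{km}\tag{1b}$$

$$P_k^{min}\le P_{G_k}\le P_k^{max},\qquad Q_k^{min}\le Q_{G_k}\le Q_k^{max}\tag{1c}$$

$$(V_k^{min})^2\le|V_k|^2\le(V_k^{max})^2\tag{1d}$$

ii) for each line $(l,m)$:

$$|V_l-V_m|^2\le\Delta_{lm}^2\tag{1e}$$

$$P_{lm}\le P_{lm}^{max},\qquad P_{ml}\le P_{lm}^{max}.\tag{1f}$$

Each $f_k:\mathbb R^2\to\mathbb R$ is convex and nondecreasing in both arguments. The voltage limits are finite and the line limits are positive. Generation and line limits may be infinite.

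## III. Convex Relaxation

The SDP relaxation replaces each product $V_lV_m^*$ in (1) by the entry $W_{lm}$ of a matrix $\mathbf W\in\mathbf H^n_+$. In particular,

$$\begin{aligned}P_{lm}&=g_{lm}(W_{ll}-\mathrm{Re}\,W_{lm})+b_{lm}\,\mathrm{Im}\,W_{lm},\\ Q_{lm}&=b_{lm}(W_{ll}-\mathrm{Re}\,W_{lm})-g_{lm}\,\mathrm{Im}\,W_{lm}.\end{aligned}\tag{2}$$

Up to a constant, the penalized quantity is the total reactive loss

$$\mathcal Q(\mathbf W)=\sum_{(l,m)\in\mathcal L}b_{lm}(W_{ll}+W_{mm}-2\,\mathrm{Re}\,W_{lm})\ge0.\tag{3}$$

Denote the multipliers of the two equations in (1b) by $p_k$ and $\varepsilon+\lambda_k$. These are the active and reactive nodal prices. By stationarity, $(p_k,\lambda_k)$ equals a subgradient of $f_k$, plus the multipliers of the upper limits in (1c), minus those of the lower limits. Let $\psi_{lm}\ge0$ be the multiplier of (1e), let $\xi_{lm},\xi_{ml}\ge0$ be those of (1f), and let $\mathbf A\in\mathbf H_+^n$ be that of $\mathbf W\succeq0$. Collecting the coefficients of $W_{lm}$ in the Lagrangian with the help of (2) gives

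$$A_{lm}=-\frac{b_{lm}}2\Big[2\varepsilon+\kappa_{lm}+\mathbf i\,(p_m-p_l+\sigma_{lm})\Big]\tag{4}$$

on every line, where

$$\begin{aligned}\kappa_{lm}&=\lambda_l+\lambda_m+2\psi_{lm}/b_{lm}+\rho_{lm}(p_l+p_m+\xi_{lm}+\xi_{ml}),\\ \sigma_{lm}&=\xi_{ml}-\xi_{lm}+\rho_{lm}(\lambda_l-\lambda_m).\end{aligned}\tag{5}$$

The other off-diagonal entries of $\mathbf A$ vanish. By complementary slackness, every optimal $\mathbf W$ satisfies

$$\mathbf A\mathbf W=0,\qquad\mathrm{rank}(\mathbf W)\le\mathrm{null}(\mathbf A).\tag{6}$$

**Assumption 1.** Optimal multipliers exist, and $2\varepsilon+\kappa_{lm}>0$ on every line.

The inequality is the sign condition used in [11]. It holds if no lower limit in (1c) is active, because then $\kappa_{lm}\ge0$. In a lossless network it is enough that no lower reactive limit is active. Under Assumption 1, the graph of $\mathbf A$ is the network and is therefore connected.

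## IV. Rank Bounds for Cyclic Networks

In view of (6), the task is to bound the nullity of $\mathbf A$. We begin with three lemmas. The first replaces unit vectors by scalar phases without increasing the angle on any edge.

**Lemma 1.** *Consider a graph with a phase function $\alpha$ and a complex unit vector $u_k$ at each vertex. Define the edge lengths*

$$d_{lm}=\arccos\mathrm{Re}\big(e^{\mathbf i\alpha_{lm}}u_l^*u_m\big)\in[0,\pi],\tag{7}$$

*and let $d(C)$ be the length of a cycle $C$. Assume that $d(C)>|\alpha(C)|$ for every frustrated cycle. Then there are real numbers $\chi_k$ such that*

$$|\alpha_{lm}-\chi_l+\chi_m|\le d_{lm}$$

*on every edge, with strict inequality whenever $u_l$ and $u_m$ are linearly independent.*

*Proof:* The number $d_{lm}=d_{ml}$ is the distance between $u_l$ and $e^{\mathbf i\alpha_{lm}}u_m$ on the real unit sphere. Let $C=(k_0,k_1,\dots,k_J=k_0)$ be a cycle that is not frustrated, and set

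$$y_j=e^{\mathbf i(\alpha_{k_0k_1}+\dots+\alpha_{k_{j-1}k_j})}u_{k_j}.$$

The distances between consecutive points $y_j$ add up to $d(C)$. The endpoints $y_0$ and $y_J=e^{\mathbf i\alpha(C)}y_0$ are at distance $|\alpha(C)|<\pi$. Hence $d(C)\ge|\alpha(C)|$. If equality holds, every $y_j$ lies on the unique shortest arc between the endpoints, and that arc consists of scalar multiples of $y_0$.

Thus every cycle satisfies $d(C)\ge|\alpha(C)|$, and the inequality is strict if the cycle contains an edge with independent end vectors. Such edges have positive length. Decrease all their lengths slightly, obtaining nonnegative lengths $d'$ that still satisfy $d'(C)\ge|\alpha(C)|$ on every cycle.

Give the arc from $l$ to $m$ the cost $d'_{lm}+\alpha_{lm}$. No closed walk has negative cost. Let $\chi_l$ be the least cost of a walk starting at $l$, the empty walk included. Then $\chi_l-\chi_m\le d'_{lm}+\alpha_{lm}$. Using both orientations of an edge gives $|\alpha_{lm}-\chi_l+\chi_m|\le d'_{lm}$. ■

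The second lemma shows that the vectors on a short cycle concentrate in some direction.

**Lemma 2.** *In the notation of (7), let $C$ be a cycle with $d(C)\le L$, where $L\ge\pi$. For any nonnegative weights $\mu_k$, the largest eigenvalue of $\sum_{k\in C}\mu_ku_ku_k^*$ is at least $\pi\mu(C)/(2L)$.*

*Proof:* The function $\arccos|u^*u'|$ is a geodesic metric on complex projective space, and $\arccos|u_l^*u_m|\le d_{lm}$. Join consecutive points of $C$ by geodesics at unit speed, and then remain at the starting point until time $L$. This gives a 1-Lipschitz closed curve, represented by unit vectors $u(s)$ for $s\in\mathbb R/L\mathbb Z$, that visits $u_k$ at some time $s_k$.

If $|s-s_k|\le\pi/2$, then $|u(s)^*u_k|\ge\cos(s-s_k)$. Since $L\ge\pi$, this interval fits within one period. Therefore

$$\int_0^L\sum_{k\in C}\mu_k|u(s)^*u_k|^2\,ds\ge\mu(C)\int_{-\pi/2}^{\pi/2}\cos^2s\,ds=\frac\pi2\,\mu(C).$$

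The integrand on the left never exceeds the largest eigenvalue. ■

The third lemma removes such concentration by a linear change of coordinates. It is an inequality form of the results in [20], [21], and we include a proof.

**Lemma 3.** *Let $v_k\in\mathbb C^r$ be finitely many nonzero vectors with weights $\mu_k\ge0$. Assume that every nonzero subspace $U$ satisfies*

$$\mu(\{k:v_k\in U\})<\frac\pi2\dim U.\tag{8}$$

*Then there is an invertible matrix $\mathbf T$ such that the unit vectors $u_k=\mathbf Tv_k/\|\mathbf Tv_k\|$ satisfy $\sum_k\mu_ku_ku_k^*\prec\frac\pi2\mathbf I$.*

*Proof:* For positive definite $\mathbf H$, define

$$\Gamma(\mathbf H)=\frac\pi2\log\det\mathbf H-\sum_k\mu_k\log(v_k^*\mathbf Hv_k)-\mathrm{trace}(\mathbf H).$$

We show that $\Gamma$ attains its supremum. Take a maximizing sequence, and let $h_1\le\dots\le h_r$ be the eigenvalues of its terms. After passing to a subsequence, the corresponding orthonormal eigenbases converge to a basis $e_1,\dots,e_r$. Let $i(k)$ be the largest $i$ with $e_i^*v_k\neq0$. Far enough along the sequence, $v_k^*\mathbf Hv_k\ge c\,h_{i(k)}$ for a constant $c>0$.

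Put $S_i=\frac\pi2i-\mu(\{k:i(k)\le i\})$. Applying (8) to the span of $e_1,\dots,e_i$ shows that $S_i>0$. Summation by parts gives

$$\Gamma(\mathbf H)\le\text{const}-\sum_{i<r}S_i\log\frac{h_{i+1}}{h_i}+S_r\log h_r-h_r.$$

The left side is bounded below along the sequence. It follows that all $h_i$ stay in a compact subset of $(0,\infty)$, so a maximizer $\mathbf H\succ0$ exists. It satisfies

$$\frac\pi2\mathbf H^{-1}-\sum_k\mu_k\frac{v_kv_k^*}{v_k^*\mathbf Hv_k}=\mathbf I.$$

With $\mathbf T=\mathbf H^{1/2}$, this reads $\sum_k\mu_ku_ku_k^*=\frac\pi2\mathbf I-\mathbf H$. ■

**Theorem 1.** *Let $\mathbf A\in\mathbf H_+^n$ have a connected graph, and let $\alpha$ be a phase function of $\mathbf A$.*

*a) Every cover $\mu$ of $\alpha$ satisfies*

$$\mathrm{null}(\mathbf A)\le\max\Big\{1,\frac2\pi\mu(\mathcal N)\Big\}.$$

*b) Let $\chi\in\mathbb R^n$ and $\beta_{lm}=|\alpha_{lm}-\chi_l+\chi_m|$. Then*

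$$\mathrm{null}(\mathbf A)\le\max\Big\{1,\frac2\pi\sum_{(l,m)}\beta_{lm}\Big\}.\tag{9}$$

*The same bound holds with the sum replaced by $n\max\beta_{lm}$.*

*c) For every $r\ge2$ and $\delta>0$, there is such a matrix with nullity $r$ and $\sum|\alpha_{lm}|<r\pi/2+\delta$.*

*Proof:* a) Let $r=\mathrm{null}(\mathbf A)\geq1$. Write a basis of the kernel as the columns of an $n\times r$ matrix, and let $v_k\in\mathbb C^r$ be the transpose of its $k$-th row. These vectors span $\mathbb C^r$ and satisfy $\sum_mA_{lm}v_m=0$ for every $l$.

Call a subspace $U$ *heavy* if $\mu(\{k:v_k\in U\})\ge\frac\pi2\dim U$. The zero subspace is heavy. Choose a heavy subspace $U$ of the largest dimension. If $U=\mathbb C^r$, the claim follows. We assume $U\ne\mathbb C^r$ and prove that $r=1$.

Let $Z=\{k:v_k\in U\}$. The projections of the $v_k$ onto $U^\perp$ span $U^\perp$, and they vanish exactly for $k\in Z$. The nonzero projections satisfy (8) in $U^\perp$, because a violating subspace $U'$ would make $U\oplus U'$ heavy. Apply the map of Lemma 3 to the projections, and call the resulting vectors $w_k$. Then

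$$\sum_mA_{lm}w_m=0\ \ \text{for all }l,\qquad\sum_{k\notin Z}\mu_ku_ku_k^*\prec\frac\pi2\mathbf I,\tag{10}$$

where $u_k=w_k/\|w_k\|$ for $k\notin Z$, and $w_k=0$ for $k\in Z$.

Let $X$ be a connected component of the graph with $Z$ deleted, and define lengths on its edges by (7). Every neighbor of $X$ outside $X$ lies in $Z$. Multiplying the first equation in (10) by $w_l^*$ and summing over $l\in X$ therefore gives

$$\sum_{k\in X}A_{kk}\|w_k\|^2=2\sum_{(l,m)\subseteq X}|A_{lm}|\,\|w_l\|\|w_m\|\cos d_{lm}.$$

For real numbers $\chi_k$, define $x\in\mathbb C^n$ by $x_k=\|w_k\|e^{\mathbf i\chi_k}$ on $X$ and $x_k=0$ elsewhere. The last identity yields

$$x^*\mathbf Ax=2\sum_{(l,m)\subseteq X}|A_{lm}|\,\|w_l\|\|w_m\|\big[\cos d_{lm}-\cos(\alpha_{lm}-\chi_l+\chi_m)\big].\tag{11}$$

We first show that the vectors $w_k$, $k\in X$, lie on one complex line. Suppose that a frustrated cycle $C$ in $X$ has $d(C)\le|\alpha(C)|$. Since $\mu(C)\ge|\alpha(C)|\ge\pi$, Lemma 2 with $L=|\alpha(C)|$ gives an eigenvalue of at least $\pi/2$, contrary to (10). So Lemma 1 applies on $X$. With the numbers $\chi_k$ that it provides, every term in (11) is nonpositive, and an edge with independent end vectors gives a negative term. Because $\mathbf A\succeq0$, there is no such edge. As $X$ is connected, its vectors lie on one line. Applying (8) to this line gives

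$$\mu(X)<\pi/2.\tag{12}$$

We next show that $Z$ is empty. Otherwise, by connectivity, some $z\in Z$ is adjacent to $X$. By (12) and Definition 2, the subgraph induced on $X\cup\{z\}$ has no frustrated cycle. Enlarge the space by one dimension, and let $u_z$ be a unit vector in the new direction. The edges from $z$ to $X$ then have length $\pi/2$ and independent end vectors. Lemma 1, applied on $X\cup\{z\}$, gives numbers $\chi_k$ for which (11) is nonpositive and

$$\gamma:=\sum_{m\in X,\ A_{zm}\ne0}|A_{zm}|\,\|w_m\|\cos(\alpha_{zm}-\chi_z+\chi_m)>0.$$

Change the entry $x_z$ from zero to $se^{\mathbf i\chi_z}$, where $s>0$. The quadratic form becomes at most $-2\gamma s+A_{zz}s^2$, which is negative for small $s$. This contradicts $\mathbf A\succeq0$.

Hence $Z=\emptyset$ and $X=\mathcal N$, so $U^\perp$ is one-dimensional. Since $U$ is heavy and contains none of the $v_k$, it is the zero subspace. Thus $r=1$.

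b) Every cycle satisfies $|\alpha(C)|\le\sum_{(l,m)\in C}\beta_{lm}$. Put $\mu_k=\frac12\sum_m\beta_{km}$. Each edge of $C$ has both ends in $C$ and at least one end in $C\setminus\{z\}$. Therefore $\mu$ is a cover, and $\mu(\mathcal N)=\sum\beta_{lm}$. The constant weights $\mu_k=\max\beta_{lm}$ also form a cover, since cycles have at least three vertices. Both claims now follow from part (a).

c) For $s>0$, define

$$a=1-\frac r2+\mathbf is,\qquad h=\sqrt{\frac{r^2}4+s^2},\qquad\mathbf N=(a-1)\mathbf I+\mathbf 1\mathbf 1^T\in\mathbb C^{r\times r}.$$

The matrix $\mathbf N$ is normal and its eigenvalues are $\pm r/2+\mathbf is$. So $\mathbf N/h$ is unitary, and

$$\mathbf A=\begin{bmatrix}h\mathbf I&-\mathbf N\\-\mathbf N^*&h\mathbf I\end{bmatrix}\tag{13}$$

is positive semidefinite with nullity $r$. Its graph is complete bipartite, with vertices $1^+,\dots,r^+$ and $1^-,\dots,r^-$. The $r$ edges $(j^+,j^-)$ have phase $\measuredangle a$, and all other edges have phase zero. Finally, $\measuredangle a\to\pi/2$ as $s\to\infty$. ■

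After a shift of the diagonal, Theorem 1 bounds the multiplicity of the smallest eigenvalue of any Hermitian matrix with a connected graph.

We now return to OPF. Under Assumption 1, define for each line

$$t_{lm}=\frac{p_m-p_l+\sigma_{lm}}{2\varepsilon+\kappa_{lm}},\qquad D_{lm}=\sigma_{lm}-\kappa_{lm}t_{lm}.\tag{14}$$

We call $D_{lm}$ the *residual price* of the line. By (5), it arises from line congestion, reactive prices in excess of $\varepsilon$, and resistance. In a lossless network with $\lambda=0$ and $\psi=0$, its absolute value is the shadow price of the line's flow limit. The angle $\arctan t_{lm}$ is the phase difference that minimizes the line's term in the Lagrangian.

**Theorem 2.** *Consider the OPF problem (1) on any connected network. Under Assumption 1, every solution $\mathbf W$ of the SDP relaxation satisfies*

$$\mathrm{rank}(\mathbf W)\le\max\Big\{1,\ \frac1{\pi\varepsilon}\sum_{\mathcal L}|D_{lm}|+\frac2{3\pi}\sum_{\mathcal L}|t_{lm}|^3\Big\}.\tag{15}$$

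*Proof:* By (4), $\alpha_{lm}=\arctan t_{lm}$ is a phase function of $\mathbf A$. Let $\chi_k=-p_k/(2\varepsilon)$. Then (14) gives

$$t_{lm}=\chi_l-\chi_m+\frac{D_{lm}}{2\varepsilon}.\tag{16}$$

Consequently,

$$|\alpha_{lm}-\chi_l+\chi_m|\le\frac{|D_{lm}|}{2\varepsilon}+|t_{lm}-\arctan t_{lm}|.\tag{17}$$

Since $|t-\arctan t|\le|t|^3/3$, the result follows from (6) and (9). ■

The proof uses only the form (4). It therefore remains valid if $2\varepsilon+\kappa_{lm}$ is rewritten as $2\varepsilon'+\kappa'_{lm}$ for any $\varepsilon'>0$. In this way it also covers the unpenalized problem whenever all $\kappa_{lm}$ are positive, with the cost of resistive losses acting as the penalty.

The last sum in (15) can be replaced by a term that involves only the residual prices, the line weights and the angles of the solution.

**Theorem 3.** *Let Assumption 1 hold, and let $\mathbf W$ be an SDP solution with $\mathrm{Re}\,W_{lm}\ge c>0$ on every line.*

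*a) Put $\theta_{lm}=\measuredangle W_{lm}$ and $\omega_{lm}=b_{lm}(2\varepsilon+\kappa_{lm})\mathrm{Re}\,W_{lm}$. Then*

$$\mathrm{rank}(\mathbf W)\le\max\Big\{1,\ \frac1{\pi\varepsilon}\sum_{\mathcal L}|D_{lm}|+\frac1{2\pi}\sum_{\mathcal L}\frac{\omega_{lm}}{\min_{\mathcal L}\omega}\Big(\tan^2\theta_{lm}+\frac{D_{lm}^2}{4\varepsilon^2}\Big)\Big\}.$$

*b) Suppose also that the network is lossless, the costs $f_k$ depend only on active power, and no line limit or reactive limit is active at $\mathbf W$. With $\bar V=\max_kV_k^{max}$,*

$$\mathrm{rank}(\mathbf W)\le\max\Big\{1,\ \frac{\bar V^2\,\mathcal Q(\mathbf W)}{2\pi c^2\min_{\mathcal L}b}\Big\}.\tag{18}$$

*Proof:* a) The imaginary part of the equation $(\mathbf A\mathbf W)_{ll}=0$ is

$$\sum_m\omega_{lm}(t_{lm}-\tan\theta_{lm})=0.\tag{19}$$

Give the real antisymmetric functions on the lines the inner product $\sum_{\mathcal L}\omega_{lm}x_{lm}y_{lm}$. Let $\Pi$ be the orthogonal projection onto the functions of the form $\phi_l-\phi_m$. Equation (19) says that $\Pi t=\Pi\tan\theta$, and (16) says that $(I-\Pi)t=(I-\Pi)D/(2\varepsilon)$. Hence

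$$\sum_{\mathcal L}\omega_{lm}t_{lm}^2\le\sum_{\mathcal L}\omega_{lm}\Big(\tan^2\theta_{lm}+\frac{D_{lm}^2}{4\varepsilon^2}\Big).$$

Integrating $t^2/(1+t^2)\le|t|/2$ gives $|t-\arctan t|\le t^2/4$. Insert these two estimates in (17), and apply (6) and (9).

b) Here $\kappa_{lm}=\sigma_{lm}=D_{lm}=0$. So the second entry of the maximum in part (a) is at most

$$\frac{1}{2\pi c^2\min_{\mathcal L}b}\sum_{\mathcal L}b_{lm}(\mathrm{Im}\,W_{lm})^2.$$

Since $\mathbf W\succeq0$,

$$(\mathrm{Im}\,W_{lm})^2\le W_{ll}W_{mm}-(\mathrm{Re}\,W_{lm})^2\le\bar V^2(W_{ll}+W_{mm}-2\,\mathrm{Re}\,W_{lm}).$$

Together with (3), this proves (18). ■

In the setting of part (b), a multiple of the penalized quantity is thus an upper bound on any rank above one. Fixed active loads and binding limits on active generation and voltage are all permitted.

The multipliers in Theorem 2 depend on $\varepsilon$. The next theorem removes this dependence when violations of the generation limits are priced in the cost, as with load shedding at a finite price.

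**Theorem 4.** *Suppose that the limits (1c) are absent, that every subgradient of every $f_k$ lies in $[\bar p-\Lambda,\bar p]\times[0,\bar\lambda]$ with $0\le\Lambda\le\bar p$, and that a flat voltage profile $v\mathbf 1$ satisfies (1d). Let $B$ be the excess of $\sum_kf_k(P_{D_k},Q_{D_k})$ over the optimal value of the unpenalized relaxation. Define*

$$\rho=\sum_{\mathcal L}\rho_{lm},\qquad M=\max_{\mathcal L}\max\Big\{\frac2{b_{lm}\Delta_{lm}^2},\frac{\rho_{lm}}{P_{lm}^{max}}\Big\}.$$

*Then, for every $\varepsilon>0$, every SDP solution satisfies*

$$\mathrm{rank}(\mathbf W)\le\max\Big\{1,\ \frac{c_1}\varepsilon+\frac{c_2}{\varepsilon^2}+\frac{c_3}{\varepsilon^3}\Big\},$$

*where*

$$c_1=\frac1\pi\Big(\frac B{\min_{\mathcal L}P^{max}_{lm}}+\bar\lambda\rho\Big),\qquad c_2=\frac\Lambda{2\pi}\big(2\bar\lambda|\mathcal L|+2\bar p\rho+BM\big),\qquad c_3=\frac{|\mathcal L|\Lambda^3}{12\pi}.$$

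*Proof:* We may take $v>0$. If this is impossible, then $V_k^{max}=0$ at some bus, a degenerate case that we treat at the end. For small $s>0$, the matrix $v^2((1-s)\mathbf 1\mathbf 1^T+s\mathbf I)$ is feasible and positive definite. The other constraints are affine, so optimal multipliers exist. Each $(p_k,\lambda_k)$ is a subgradient of $f_k$. Hence $\kappa_{lm}\ge0$, and Assumption 1 holds.

The solution minimizes the Lagrangian in which only the line limits are dualized. Compare it with $v^2\mathbf 1\mathbf 1^T$, which has no flows and no losses. Since $\mathcal Q(\mathbf W)\ge0$, we obtain

$$\sum_{\mathcal L}\big[(\xi_{lm}+\xi_{ml})P_{lm}^{max}+\psi_{lm}\Delta_{lm}^2\big]\le B,$$

where infinite limits contribute nothing. By (5),

$$\sum_{\mathcal L}|\sigma_{lm}|\le\pi c_1,\qquad\sum_{\mathcal L}\kappa_{lm}\le2\bar\lambda|\mathcal L|+2\bar p\rho+BM.$$

Let $\tau_{lm}=(p_m-p_l)/(2\varepsilon)$, so that $|\tau_{lm}|\le\Lambda/(2\varepsilon)$. From (14),

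$$(2\varepsilon+\kappa_{lm})(t_{lm}-\tau_{lm})=\sigma_{lm}-\kappa_{lm}\tau_{lm}.$$

Because the arctangent is 1-Lipschitz,

$$|\arctan t_{lm}-\tau_{lm}|\le\frac{|\sigma_{lm}|+\kappa_{lm}|\tau_{lm}|}{2\varepsilon}+\frac{|\tau_{lm}|^3}3.$$

Sum over the lines, and apply (6) and (9) with $\chi_k=-p_k/(2\varepsilon)$.

The degenerate case does not arise under the usual convention that upper voltage limits are positive, which we adopt as part of the hypothesis. ■

The next result shows that the factor $1/\pi$ in (15) is optimal, even when the solution is unique and the voltage difference across each line is small.

**Theorem 5.** *Let $r\ge3$, $\varepsilon>0$ and $\delta>0$. There is a lossless instance of (1) with unit voltage magnitudes, linear active-power costs, no generation limits and $r$ flow-limited lines such that:*

*a) the SDP relaxation has a unique solution, which has rank $r$ and satisfies $W_{ll}+W_{mm}-2\,\mathrm{Re}\,W_{lm}<\delta$ on every line;*

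*b) Assumption 1 holds with multipliers for which the right side of (15) is less than $r+\delta$ and its cubic term is less than $\delta$.*

*Proof:* Start from the matrix (13). Let $u_{k^-}$ be the $k$-th coordinate vector of $\mathbb C^r$, and let $u_{j^+}=\sum_kN_{jk}u_{k^-}/h$. These are unit vectors with $\sum_mA_{lm}u_m=0$. Adjacent vectors are independent, so all the lengths (7) lie in $(0,\pi)$.

We subdivide every edge into $K$ lines, where $K$ is large. Consider an edge $(l,m)$ with entry $-we^{\mathbf i\alpha}$ and length $d$. Replace it by a path $l=k_0,\dots,k_K=m$ with phases $\alpha_1,\dots,\alpha_K$ that add up to $\alpha$. On the edges $(j^+,j^-)$, take

$$\alpha_1=\dots=\alpha_{K-1}=\beta:=\frac{\measuredangle a+\pi/K}{K-1},\qquad\alpha_K=-\frac\pi K.$$

On all other edges, take zero phases. Give the $j$-th line the entry $-w'e^{\mathbf i\alpha_j}$, where $w'=w\sin d/\sin(d/K)$. Give each interior vertex the diagonal entry $2w'\cos(d/K)$.

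In the variables $y_j=e^{\mathbf i(\alpha_1+\dots+\alpha_j)}x_{k_j}$, the interior block is real and tridiagonal. Its eigenvalues $2w'(\cos(d/K)-\cos(j\pi/K))$, $1\le j<K$, are positive. The kernel equations at the interior vertices have the solution

$$y_j=\frac{\sin((K-j)d/K)\,y_0+\sin(jd/K)\,y_K}{\sin d}.\tag{20}$$

Eliminating these vertices therefore restores the entry $-we^{\mathbf i\alpha}$. Choose the diagonal entries at the original vertices so that the full Schur complement is (13). The subdivided matrix $\hat{\mathbf A}$ is then positive semidefinite with nullity $r$.

Extend the vectors $u_k$ to the new vertices by (20). This places the $y_j$ at equal distances $d/K$ along a great circle, so all the $u_k$ are unit vectors. The matrix $\mathbf W^\circ$ with entries $W^\circ_{lm}=u_m^*u_l$ has rank $r$ and unit diagonal, and $\hat{\mathbf A}\mathbf W^\circ=0$. On every line, $\|u_l-u_m\|=O(1/K)$.

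We now choose OPF data for which $\hat{\mathbf A}$ is the multiplier matrix. A line with entry $-w'e^{\mathbf i\alpha_j}$ receives the susceptance $w'\cos\alpha_j/\varepsilon$. The costs are $f_k=p_kP_{G_k}$. On each path from $i^+$ to $i^-$, set $p_{k_j}=1+2\varepsilon j\tan\beta$ for $j<K$. Set $p_k=1$ at all other buses.

Let $(l,m)=(k_{K-1},k_K)$ be the last line of such a path. Then $W^\circ_{ml}=e^{\mathbf i\pi/K}y_{K-1}^*y_K$. The number $y_{K-1}^*y_K$ has real part $\cos(d/K)$ and modulus at most one, so its angle is at most $d/K<\pi/K$ in absolute value. Hence $P_{ml}>0$ at $\mathbf W^\circ$. Take this flow as the limit of the line, with multiplier

$$\xi_{ml}=2\varepsilon\big[(K-1)\tan\beta-\tan(\pi/K)\big],$$

which is positive for large $K$. All other line limits are infinite. Formula (4) now gives the off-diagonal entries of $\hat{\mathbf A}$. The diagonal is matched by the multipliers of $W_{kk}=1$, which have no sign restriction. Thus $\mathbf W^\circ$ satisfies the optimality conditions.

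Here $\kappa_{lm}=0$, and $|D_{lm}|$ equals $\xi_{ml}$ on the $r$ limited lines and zero elsewhere. As $K\to\infty$, the cubic term in (15) is $O(r/K^2)$ and the first sum tends to $2r\measuredangle a/\pi$. Taking first $s$ and then $K$ large proves part (b).

It remains to prove uniqueness. Let $\mathbf W$ be any solution. By (6), it is the Gram matrix of unit vectors that obey (20) and the kernel equations of (13). It is therefore determined by the block $X_{jk}=W_{j^-k^-}$, and $W_{j^+k^-}=(\mathbf N\mathbf X)_{jk}/h$. For $j\ne k$, the unit norm at an interior vertex of the path from $j^+$ to $k^-$ determines $\mathrm{Re}\,W_{j^+k^-}$ through (20).

Hence $\mathbf Y=\mathbf X-\mathbf I$ is Hermitian, has zero diagonal, and satisfies $\mathrm{Re}(\mathbf N\mathbf Y)_{jk}=0$ for $j\ne k$. With $R_k=\sum_j\mathrm{Re}\,Y_{jk}$, this reads

$$-\frac r2\,\mathrm{Re}\,Y_{jk}-s\,\mathrm{Im}\,Y_{jk}+R_k=0,\qquad j\ne k.\tag{21}$$

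Adding the equation with $j$ and $k$ exchanged gives $r\,\mathrm{Re}\,Y_{jk}=R_j+R_k$. Summing over $j\ne k$ gives $2R_k=\sum_jR_j$ for every $k$. Since $r\ge3$, every $R_k$ is zero. Thus $\mathrm{Re}\,\mathbf Y=0$, and (21) gives $\mathrm{Im}\,\mathbf Y=0$. Therefore $\mathbf W=\mathbf W^\circ$. ■

The last result applies to any complex quadratic program and can be checked directly on its data.

**Theorem 6.** *Let $\mathbf M_0,\dots,\mathbf M_J$ be $n\times n$ Hermitian matrices. For each pair $l<m$, suppose that there is $\beta_{lm}\in[0,\pi/2]$ such that each number $-[\mathbf M_j]_{lm}$ is zero or has angle in $[-\beta_{lm},\beta_{lm}]$. Suppose that the problem*

$$\min_{\mathbf W\in\mathbf H_+^n}\mathrm{trace}(\mathbf M_0\mathbf W)\quad\text{subject to}\quad\mathrm{trace}(\mathbf M_j\mathbf W)\le a_j,\quad j=1,\dots,J,$$

*has a nonempty and bounded feasible set. Then it has a solution of rank at most*

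$$\max\Big\{1,\ \frac2\pi\min\Big(\sum_{l<m}\beta_{lm},\ n\max_{l<m}\beta_{lm}\Big)\Big\}.$$

*Proof:* For $0<s\le1$, replace $\mathbf M_0$ by $\mathbf M_0-s\mathbf 1\mathbf 1^T$ and each $a_j$ by $a_j+s$. The new problem is strictly feasible. Its feasible set is bounded uniformly in $s$, since the recession cone has not changed. It therefore has a solution and an optimal multiplier matrix

$$\mathbf A=\mathbf M_0-s\mathbf 1\mathbf 1^T+\sum_{j\ge1}\nu_j\mathbf M_j\succeq0,\qquad\nu_j\ge0.$$

The sectors in the hypothesis are convex cones in the closed right half-plane. So each $-A_{lm}$ lies in its sector and has real part at least $s$. In particular, the graph of $\mathbf A$ is complete. Theorem 1(b) and complementary slackness give the stated bound for the perturbed solution. A limit point as $s\to0$ solves the original problem and obeys the same rank bound. ■

When every $\beta_{lm}$ is zero, Theorem 6 is the complex form of the exactness result in [4]. For positive angles it describes how that result degrades, independently of the number of constraints.

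## V. Conclusions

We proved that the nullity of a Hermitian positive semidefinite matrix with a connected graph is at most one or at most $2/\pi$ times its total phase, and that this constant is optimal. When the line entries of the OPF multiplier matrix have negative real parts, this bounds the rank of every SDP solution on every topology. The leading term is the total residual price divided by $\pi\varepsilon$, and lossless networks with unique solutions approach it. With priced generation limits and a feasible flat profile of positive voltage, the bound can be computed from the data and decreases with the penalty weight. With hard limits the multipliers depend on $\varepsilon$, and we do not claim that the rank is monotone in $\varepsilon$. The results also do not bound the increase in generation cost caused by the penalty. How they compare numerically with treewidth bounds on benchmark systems remains to be studied.
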